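# Controlling FSR for Every Weighting of Calibration and Test Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective classifier is calibrated by estimating the fraction of errors among its definitive decisions. The denominator of this estimate may pool calibration and test data, and calibration points may receive unequal weights. For pooled estimates, existing guarantees either bound a quantity smaller than the false selection rate (FSR) or rest on an invalid martingale step. We prove that every such weighting, with the right pseudo-count, controls the FSR at the nominal level for all sample sizes under exchangeability alone. The proof constructs a new backward submartingale. Among power means of the two denominators, the arithmetic mean is the last that remains valid. For independent calibration points whose distributions differ from that of the test data, we give a finite-sample FSR bound for every weighting and show that it is attained in the limit.

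## 1 Introduction

A classifier that may abstain can pass its hard cases to an expert. The user then needs a guarantee on the cases it keeps. The false selection rate is the expected fraction of errors among those cases, and the aim is to control it without trusting the model that produced the scores.

The standard procedure counts errors in the calibration data and divides by the number of selections in the test data. This is the first algorithm of Rava et al. (2021) and of Zhao and Su (2023). It is a form of the Benjamini–Hochberg procedure for conformal p-values (Bates et al., 2023; Jin and Candès, 2023), and it has been extended to prediction sets (Gazin et al., 2025; Li et al., 2026). Its analysis depends on a cancellation: the estimate and the true error proportion have the same denominator.

The test count is noisy when the test set is small. Rava et al. (2021) therefore proposed a stable R-value, whose denominator pools both samples. The cancellation is then lost. Their Theorem 1 bounds a smaller, modified rate, with one added to the number of selections, and carries an extra constant factor.

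Zhao and Su (2023) give the test data an arbitrary weight $K$, meant to be large when the calibration data are unreliable. Their Theorem 4 claims FSR control for every positive integer $K$. Its proof factors the expectation of a product of two dependent stopped martingales. Their Lemma 4.3, which asserts that a product of bounded martingales is a martingale, already fails for the square of a fair random sign. We show that the theorem is false as stated, and that it becomes true for every weight once the pseudo-count is changed.

At the opposite end from the standard procedure, the test data can be ignored. Such cutoffs are studied, for a marginal error rate, by Wang et al. (2026) and Angelopoulos (2026). Our subject is the whole family between the two ends, together with unequal calibration weights. Its validity does not follow from that of the end points: a weighted rule may accept a threshold that one end point rejects, and accepting whenever either end point accepts violates the level.

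Several ideas are borrowed. Backward martingales for false discovery rates are due to Storey et al. (2004) and Barber and Candès (2015). Fixed reliability weights, with the largest weight reserved for the unobserved point, come from Barber et al. (2023). Majorizing a payoff by a separately concave function is the method of Burkholder (1984) and Aumann and Hart (1986). The thinning in the proof of Theorem 3 follows the robustness arguments for knockoffs (Barber et al., 2020).

Section 2 sets the notation. Section 3 studies the weight in an oracle situation. Section 4 contains the two finite-sample theorems. Section 5 gives exact examples, and Section 6 concludes. The proofs are in the appendix.

## 2 Problem Formulation

A model fitted on separate training data, which we treat as fixed, assigns to each observation a predicted class $Y_i'$ and a confidence score $S_i\in[0,1]$. The number of classes is arbitrary. Put $e_i=\mathbb I(Y_i'\ne Y_i)$. The indices $1,\dots,n$ form $D^{cal}$, and $n+1,\dots,n+m$ form $D^{test}$, whose labels are hidden. Only the pairs $(S_i,e_i)$ matter below.

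A procedure reports $Y_i'$ on a set $\mathcal S\subset D^{test}$ and returns an indecision elsewhere. Define
$$
\mathrm{FSP}=\frac{\sum_{i\in\mathcal S}e_i}{|\mathcal S|\vee1},\qquad \mathrm{FSR}=\mathbb E(\mathrm{FSP}),\qquad \mathrm{ETS}=\mathbb E\sum_{i\in\mathcal S}(1-e_i).
$$

Fix a level $\alpha\in(0,1)$, a test weight $\theta\in[0,1]$, and calibration weights satisfying
$$
0\le w_i\le w_0\quad(1\le i\le n),\qquad w_0+w_1+\dots+w_n=1.\tag{1}
$$
Here $w_0$ is the weight of one fictitious error. Let $R^{test}(t)$ count the test scores that are at least $t$, and put
$$
V(t)=\sum_{i=1}^n w_ie_i\,\mathbb I(S_i\ge t),\qquad U(t)=\sum_{i=1}^n w_i(1-e_i)\,\mathbb I(S_i\ge t).
$$
The weighted estimate of the FSP is
$$
\hat Q(t)=\frac{w_0+V(t)}{(1-\theta)\{w_0+V(t)+U(t)\}+\theta R^{test}(t)/m},\tag{2}
$$
read as $\infty$ if the denominator vanishes.

Take equal weights $w_i=1/(n+1)$ and $\theta=Km/(n+1+Km)$. In terms of the unweighted numbers $V^{cal}$ of errors and $R^{cal}$ of selections in the calibration data, (2) becomes
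$$
\hat Q(t)=\frac{\{V^{cal}(t)+1\}/(n+1)}{\{R^{cal}(t)+1+KR^{test}(t)\}/(n+1+Km)}.\tag{3}
$$
The case $K=1$ is the stable estimate of Rava et al. (2021). The estimate of Zhao and Su (2023) has the denominator $(R^{cal}+K+KR^{test})/(n+K+Km)$ instead.

The contributions are as follows.

- Under exchangeability, (2) gives $\mathrm{FSR}\le\alpha$ for all weights and sample sizes (Theorem 2). This covers the stable R-value, with no modification of the error rate.
- A power mean of order $s$ can replace the arithmetic mean in (2) if and only if $s\le1$ (Corollary 4.2).
- Without exchangeability, we give a finite-sample bound on the FSR for every weighting, and prove that it is sharp (Theorem 3).
- In the oracle situation we find the weight that maximizes power to second order. It can lie strictly between $0$ and $1$ (Theorem 1).

## 3 Oracle procedure and the effect of the weight

Suppose first that the test pairs are i.i.d. with a known distribution and a continuous score. Replace each score by its upper-tail probability $u_i$, which is uniform on $[0,1]$. Write
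$$
\rho(u)=\mathbb P(e_i=1\mid u_i\le u),\qquad C(u)=\frac{\#\{i\in D^{test}:u_i\le u\}}{mu}.
$$

**Assumption 1.** The function $\rho$ is twice continuously differentiable on $(0,1]$, with $\rho'>0$, and $\rho(u^*)=\alpha$ for some $u^*\in(0,1)$.

The fixed-threshold oracle of Zhao and Su (2023) selects the points with $u_i\le u^*$. Its ETS is $m\Lambda(\alpha)$, where $\Lambda(s)=(1-s)\rho^{-1}(s)$. More generally, let $\phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\phi(1)=1$. Select the points with $u_i\le\tau$, where
$$
\tau=\sup\{u\in(0,1]:\rho(u)\le\alpha\,\phi(C(u))\},\qquad\sup\emptyset=0.\tag{4}
$$
The oracle version of (2) corresponds to $\phi(c)=1-\theta+\theta c$.

**Theorem 1.** *Let Assumption 1 hold, put $\sigma^2=(1-u^*)/u^*$, and let $m\to\infty$.*

*(i) If $\phi$ is twice differentiable at $1$, then $m(\mathrm{FSR}-\alpha)\to\alpha\sigma^2\phi''(1)/2$. If $\phi(c)=\max(1,c)$, then $\sqrt m\,(\mathrm{FSR}-\alpha)\to\alpha\sigma/\sqrt{2\pi}$.*

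*(ii) If $\phi(c)=1-\theta+\theta c$, then*
$$
\mathrm{ETS}-m\Lambda(\alpha)\to\sigma^2\Big\{\alpha\theta\Lambda'(\alpha)+\tfrac12\alpha^2\theta^2\Lambda''(\alpha)\Big\}.
$$

**Remark.** When $\Lambda'(\alpha)>0>\Lambda''(\alpha)$, the limit in (ii) is largest at $\theta=\min\{1,\Lambda'(\alpha)/(\alpha|\Lambda''(\alpha)|)\}$. For $\mathbb P(e_i=1\mid u_i=u)=u^4/2$ and $\alpha=0.08$, this is $12/17$. The differences in ETS stay bounded, so all weights have the same power to first order.

## 4 The data-driven procedure of FSR control with weights

### 4.1 Weighted procedure under exchangeability

**Assumption 2.** The pairs $(S_i,e_i)$, $1\le i\le n+m$, are exchangeable.

> **Algorithm 1.** Weighted FSR control.
>
> **Input:** $D^{cal}$, $D^{test}$, the level $\alpha$, and weights $\theta,w_0,\dots,w_n$.
>
> **Output:** A class or an indecision for each test point.
>
> 1. Compute $\hat Q$ from (2).
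> 2. For each test point, compute the R-value $\hat R_i=\min_{t\le S_i}\hat Q(t)$.
> 3. Report $Y_i'$ if $\hat R_i\le\alpha$. Otherwise return an indecision.

**Theorem 2.** *Under Assumption 2, Algorithm 1 satisfies $\mathrm{FSR}\le\alpha$ for all $n,m\ge1$, all $\theta\in[0,1]$ and all weights satisfying (1). The same holds after either of the following changes.*

*(a) $\hat Q(t)$ is replaced by a function $\tilde Q(t)\ge\hat Q(t)$ of $(V(t),U(t),R^{test}(t))$ with $\tilde Q(0)=\hat Q(0)$.*

*(b) The minimum in step 2 is taken over test scores only.*

To describe the proof, put $\beta=\alpha(1-\theta)$ and $\gamma=\alpha\theta/m$. At a threshold $t$, let $j$ and $l$ be the numbers of wrong and correct test predictions with score at least $t$, and set
$$
x=(1-\beta)\{w_0+V(t)\},\qquad y=\beta U(t),\qquad \Delta=x-y-\gamma(j+l).\tag{5}
$$
Then $\hat Q(t)\le\alpha$ if and only if $\Delta\le0$.

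Let $T_l$ have density $l(1-b)^{l-1}$ on $[0,1]$ for $l\ge1$, and let $T_0=1$. Define $\Psi(x,y,0,l)=1$ and, for $j\ge1$,
$$
\Psi(x,y,j,l)=\mathbb E\left[\Big(1-\frac{yT_l}{x}\Big)_+^{j-1}\Big(1-\frac{yT_l+\gamma j}{x}\Big)_+\right],\tag{6}
$$
with $0^0=1$. Also write $J_{j,l}(v)=\mathbb E(1-vT_l)^j$ for $0\le v\le1$.

The first lemma shows that $1-\Psi$ bounds the FSP wherever the procedure can stop, with equality on the boundary $\Delta=0$.

**Lemma 4.1.** *Let $j\ge1$. If $\Delta\le0$, then $1-\Psi\ge j/(j+l)$. If $\Delta\ge0$, then*
$$
1-\Psi=\frac{j}{j+l}\Big\{1-\frac{\Delta}{x}J_{j-1,l}(y/x)\Big\}.
$$

The second shows that $\Psi$ does not decrease on average when a random error, or a random correct prediction, is deleted. It takes the place of the product of martingales.

**Lemma 4.2.** *Let $c_i\ge0$ for $i$ in a finite set $\mathcal I$.*

*(i) If $x=c_0+\sum_{i\in\mathcal I}c_i$, with $c_0>0$ and all $c_i\le c_0$, then*
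$$
\sum_{i\in\mathcal I}\Psi(x-c_i,y,j,l)+j\,\Psi(x,y,j-1,l)\ge(|\mathcal I|+j)\,\Psi(x,y,j,l).
$$

*(ii) If $y=\sum_{i\in\mathcal I}c_i$, then*
$$
\sum_{i\in\mathcal I}\Psi(x,y-c_i,j,l)+l\,\Psi(x,y,j,l-1)\ge(|\mathcal I|+l)\,\Psi(x,y,j,l).
$$

It remains to bound the starting value. The four arguments of $\Psi$ are dependent there, because $n$ and $m$ are fixed. We handle this by exchanging pairs of observations.

**Lemma 4.3.** *Let $(\chi_i)$ be a finite exchangeable binary vector, and let $p=\sum_i\omega_i\chi_i$, where $\omega_i\ge0$ and $\sum_i\omega_i=1$. Let $\omega_a$ be a largest and $\omega_b$ a smallest weight. For nondecreasing $g$,*
$$
\mathbb E\{g(p)\chi_b\}\le\mathbb E\{g(p)p\}\le\mathbb E\{g(p)\chi_a\}.
$$

**Lemma 4.4.** *Put $G=\min\{j/((j+l)\vee1),\,1-\Psi\}$. Under Assumption 2, the value of $G$ at $t=0$ has expectation at most $\alpha$.*

Theorem 2 has two consequences.

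**Corollary 4.1.** *Under Assumption 2, the estimate (3) controls the FSR at $\alpha$ for every real $K\ge0$. The original estimate of Zhao and Su (2023) does so for $0\le K\le1$. If the observations together with their protected attributes are exchangeable, then selection into a given class by the stable R-value of Rava et al. (2021) controls the unmodified FSR at $\alpha$ in each protected group.*

**Corollary 4.2.** *Fix $\alpha,\theta\in(0,1)$ and take equal weights. Put $r=w_0+V+U$ and $r'=R^{test}/m$. Replace the denominator of (2) by $\{(1-\theta)r^s+\theta r'^s\}^{1/s}$, where $0<s\le\infty$ and $s=\infty$ means the maximum. The resulting procedure has $\mathrm{FSR}\le\alpha$ for all $n,m$ and all exchangeable data if and only if $s\le1$.*

The case $s=\infty$ amounts to choosing the most favorable $\theta$ after seeing the data, which is therefore not allowed.

### 4.2 Control of FSR without exchangeability

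Weights are most useful when calibration points differ in reliability. We now let each have its own distribution, which covers label shift, drift, noisy labels and simulated data.

**Assumption 3.** The pairs $(S_i,e_i)$ are independent. The test pairs have a common law $P$, and calibration pair $i$ has law $P_i$. There are constants $0<\lambda_i\le1\le h_i<\infty$ such that, for all Borel sets $E$,
$$
P_i(S\in E,e=1)\ge\lambda_iP(S\in E,e=1),\qquad P_i(S\in E,e=0)\le h_iP(S\in E,e=0).
$$

Put $\lambda_0=\min_{i\ge1}\lambda_i$ and $h_0=\max_{i\ge1}h_i$, and define the weighted averages
$$
L=\sum_{i=0}^nw_i\lambda_i,\qquad H=\sum_{i=0}^nw_ih_i.
$$

**Theorem 3.** *Under Assumption 3, for all $n,m\ge1$, all $\theta\in[0,1]$ and all weights satisfying (1), Algorithm 1 satisfies*
$$
\mathrm{FSR}\le\kappa:=\frac{\beta H+\alpha\theta}{\beta H+(1-\beta)L},\qquad\beta=\alpha(1-\theta).\tag{7}
$$
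*The bound is sharp. Fix $\alpha$ and $\theta$. Suppose that $m\to\infty$, $w_0\to0$, $h_0$ stays bounded, and $L,H$ converge to positive limits. Then the supremum of the FSR over the laws in Assumption 3 converges to the limit of $\min(1,\kappa)$.*

When $L=H=1$, the bound is $\alpha$. In general, a target level $\alpha_0\in(0,1)$ is guaranteed by running the algorithm at
$$
\alpha=\frac{\alpha_0L}{\theta+(1-\theta)\{(1-\alpha_0)H+\alpha_0L\}}.
$$

**Remark.** Under label shift with positive class proportions, we may take $L=\min_c\pi_{cal,c}/\pi_{test,c}$ and $H=\max_c\pi_{cal,c}/\pi_{test,c}$. For $\theta=1$, the bound is $\alpha\max_c\pi_{test,c}/\pi_{cal,c}$. The class-by-class decomposition behind Theorem 3 of Zhao and Su (2023) produces the sum of these ratios, which is $2$ for two classes even without a shift. Bounds for conformal selection under a change of prevalence are also studied by Choi (2026).

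**Remark.** The bound (7) is monotone in $\theta$. It is nonincreasing exactly when $\alpha/L+(1-\alpha)/H\le1$. For a symmetric discrepancy $L=1/H$, this holds whenever $H\le(1-\alpha)/\alpha$. This makes precise the suggestion of Zhao and Su that unreliable calibration data call for more weight on the test data.

The cost is stability. For i.i.d. data, equal weights and a fixed threshold with selection probability $u$, the delta method gives $\log\hat Q$ the asymptotic variance
$$
\frac{1-\rho(u)}{nu\rho(u)}+\theta^2\,\frac{1-u}{u}\Big(\frac1n+\frac1m\Big).
$$

## 5 Numerical Examples

The examples below are exact calculations.

First, the original weighted procedure of Zhao and Su (2023) can exceed its level. Take $\alpha=0.1$, $n=15$, $m=2$ and $K=75$. Let the scores be i.i.d. and continuous, and let every prediction be wrong. With probability $2/17$ the largest score belongs to a test point. Their estimate at that score is $(1/16)/(150/240)=0.1$, so the point is selected. Hence $\mathrm{FSR}\ge2/17>0.1$.

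The same argument gives $\mathrm{FSR}\ge m/(n+m)$ whenever $n+1>(m+1)/(2\alpha)$ and $K$ is large enough. The FSR can therefore be as large as $2\alpha/(1+2\alpha)-o(1)$, nearly twice a small nominal level.

Second, the pseudo-count in Theorem 2 cannot be reduced. Take $m=1$, $w_1=\dots=w_n$ and $\alpha=w_0>0$. Let exactly one of the $n+1$ predictions be wrong, at a uniformly random index. If it is the test prediction, then $\hat Q(0)=w_0$ and it is selected. Thus $\mathrm{FSR}=1/(n+1)$ for every $\theta$. This equals $\alpha$ when $w_0=w_1$ and exceeds $\alpha$ when $w_0<w_1$.

## 6 Discussions

Under exchangeability, the weights can be chosen for stability, robustness or power, and the FSR guarantee is unchanged. For independent data from different distributions, (7) gives the sharp effect of each choice. Both theorems extend to a loss with values in $[0,1]$: draw $e_i$ as a Bernoulli variable whose mean is the loss. The test draws do not enter the procedure, so the FSR equals the expected average loss among the selections.

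The results have three limits. The calibration weights may depend on the source or age of an observation, but not on its score or label. Theorem 3 needs bounds on the shift and does not estimate unknown class proportions. Theorem 1 optimizes $\theta$ only in the oracle situation, and the best weight for finite $n$ is left open.

## Appendix: Proofs

**Proof of Theorem 1.** Let $N(u)=muC(u)$ be the test count. For $0\le k\le m$, the function $u\mapsto\rho(u)-\alpha\phi(k/(mu))$ is continuous, strictly increasing and positive at $u=1$. Let $t_k$ be its zero, or $0$ if it has none. Then $t_0\le\dots\le t_m<1$, and the inequality in (4) holds at $u$ if and only if $u\le t_{N(u)}$.

Let $\hat k=\max\{k:N(t_k)\ge k\}$. Maximality gives $N(t_{\hat k})=\hat k$, and hence $\tau=t_{\hat k}$. In particular, $\tau$ takes finitely many values, and $\rho(\tau)=\alpha\phi(C(\tau))$ when $\tau>0$.

Fix $u_0\in(0,u^*)$, and put $\tau'=\tau\vee u_0$ and $\varepsilon=C(\tau')-1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
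$$
\mathbb P\Big\{\sup_{u\ge u_0}|C(u)-1|>s\Big\}\le2e^{-2mu_0^2s^2}.
$$
It follows that $\tau\to u^*$ in probability and that $m\varepsilon^2$ is uniformly integrable. It also follows that the event $\mathcal E=\{\tau>u_0,\ N(u_0)>0\}$ has probability $1-O(e^{-cm})$ for some $c>0$. By Donsker's theorem, $\sqrt m\,\varepsilon$ converges in law to $\mathcal N(0,\sigma^2)$.

The event $\{\tau'=t\}$ is determined by the counts $N(u)$, $u\ge t$. Given these counts, the points with $u_i\le t$ are i.i.d. from the corresponding conditional law. Thus $C$ is a backward martingale, and optional stopping gives $\mathbb E\varepsilon=0$. Each of those points is an error with conditional probability $\rho(t)$, so
$$
\mathrm{FSR}=\alpha\,\mathbb E\phi(1+\varepsilon)+O(e^{-cm}),\qquad
\mathrm{ETS}=m\,\mathbb E\big[(1+\varepsilon)\Lambda(\alpha\phi(1+\varepsilon));\mathcal E\big]+o(1).
$$
A second-order Taylor expansion, with $\mathbb E\varepsilon=0$ and $m\mathbb E\varepsilon^2\to\sigma^2$, gives (ii) and the first claim of (i). For the second claim, $\phi(1+\varepsilon)=1+\varepsilon_+$ and $\sqrt m\,\mathbb E\varepsilon_+\to\sigma/\sqrt{2\pi}$. ∎

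**Proof of Lemma 4.1.** We first show that
$$
(j+l)J_{j,l}(v)=l+j(1-v)J_{j-1,l}(v),\tag{8}
$$
where the last term is absent when $j=0$. This is immediate if $j=0$ or $l=0$. Otherwise, integrate by parts and use $v(1-b)=(1-vb)-(1-v)$:
$$
J_{j,l}(v)=1-jv\int_0^1(1-vb)^{j-1}(1-b)^l\,db=1-\frac jl\{J_{j,l}(v)-(1-v)J_{j-1,l}(v)\}.
$$
Rearranging gives (8).

If $\Delta\ge0$, then $y+\gamma j\le x$, so the positive parts in (6) are inactive. With $v=y/x$,
$$
\Psi=J_{j,l}(v)-\frac{\gamma j}{x}J_{j-1,l}(v)=\frac{l}{j+l}+\frac{j}{j+l}\,\frac{\Delta}{x}J_{j-1,l}(v).
$$
If $\Delta\le0$, increase $x$ until $\Delta=0$. Since $\Psi$ is nondecreasing in $x$, we obtain $\Psi\le l/(j+l)$. ∎

**Proof of Lemma 4.2.** Both claims are trivial for $j=0$, so let $j\ge1$. We use the fact that a product of nonnegative, nonincreasing convex functions has the same three properties.

(i) Fix a value $t$ of $yT_l$. Put $k_0=1$ and
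$$
k_j(z)=(1-tz)_+^{j-1}\{1-(t+\gamma j)z\}_+ .
$$
This function is nonincreasing and convex in $z\ge0$. It suffices to prove the inequality for $k_j$ at $z=1/x$. We may assume $k_j(z)>0$, since the left side is nonnegative.

With $q=1-tz$, we then have $k_j=q^j-\gamma jzq^{j-1}$ near $z$, and the same formula holds with $j-1$ in place of $j$. Since $z\,dq/dz=q-1$, differentiation gives
$$
zk_j'(z)=j\{k_j(z)-k_{j-1}(z)\}.
$$
Because $c_i\le c_0$, we have $x-c_i\ge\sum_{i'\in\mathcal I}c_{i'}$, and so $\sum_{i\in\mathcal I}c_i/(x-c_i)\le1$. Convexity and $k_j'\le0$ now yield
$$
\sum_{i\in\mathcal I}\Big\{k_j\Big(\frac1{x-c_i}\Big)-k_j(z)\Big\}\ge zk_j'(z)\sum_{i\in\mathcal I}\frac{c_i}{x-c_i}\ge j\{k_j(z)-k_{j-1}(z)\}.
$$

(ii) Write $\Psi(x,y,j,l)=F_l(y)=\mathbb E\psi(yT_l)$, where $\psi$ is continuous, nonincreasing and convex. Then $F_l$ is nonincreasing and convex. The claim is immediate if $l=0$ or $y=0$. Otherwise
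$$
F_l(y)=ly^{-l}\int_0^y\psi(s)(y-s)^{l-1}\,ds,
$$
and differentiation gives $yF_l'(y)=l\{F_{l-1}(y)-F_l(y)\}$. By convexity,
$$
\sum_{i\in\mathcal I}\{F_l(y-c_i)-F_l(y)\}\ge-yF_l'(y)=l\{F_l(y)-F_{l-1}(y)\}.\qquad∎
$$

**Proof of Lemma 4.3.** Suppose $\omega_i\ge\omega_k$, and let $p'$ be the value of $p$ after exchanging $\chi_i$ and $\chi_k$. Since $p-p'=(\omega_i-\omega_k)(\chi_i-\chi_k)$, exchangeability gives
$$
2\,\mathbb E\{g(p)(\chi_i-\chi_k)\}=\mathbb E[\{g(p)-g(p')\}(\chi_i-\chi_k)]\ge0.
$$
Thus $\mathbb E\{g(p)\chi_b\}\le\mathbb E\{g(p)\chi_i\}\le\mathbb E\{g(p)\chi_a\}$ for every $i$. Average with the weights $\omega_i$. ∎

**Proof of Lemma 4.4.** Put
$$
p=w_0e_{n+1}+\sum_{i=1}^nw_ie_i,\qquad v(p)=\frac{\beta(1-p)}{(1-\beta)p}.
$$
On $(\alpha,1]$, the function $v$ is nonincreasing and takes values in $[0,1)$. Below, every term involving $v$ carries a factor that vanishes for $p\le\alpha$, and the term is read as zero there.

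*Step 1.* We claim the following. Let $(e_1,\dots,e_{n+1+r})$ be any exchangeable binary vector, and let $j',l'$ count the ones and zeros among its last $r$ entries. If $g\ge0$ is nondecreasing and vanishes on $[0,\alpha]$, then
$$
\mathbb E\{p\,g(p)J_{j',l'}(v(p))\}\ge(1-\beta)\,\mathbb E\{p\,g(p)\}.\tag{9}
$$
For $r=0$ this holds because $J_{0,0}=1$. For $r\ge1$, let $e$ be the last entry, and let $j'',l''$ be the counts among the other $r-1$ of the last $r$ entries. By (8) and symmetry among these $r$ entries, the left side of (9) equals
$$
\mathbb E\{p\,g(p)(1-e)\}+\mathbb E\{e\,p\,g(p)(1-v(p))J_{j'',l''}(v(p))\}.
$$
Given $e=1$, the other entries are exchangeable. The function $g(1-v)$ satisfies the conditions imposed on $g$. By induction, the sum is at least
$$
\mathbb E\big[p\,g(p)\{1-e+(1-\beta)(1-v(p))e\}\big]=(1-\beta)\,\mathbb E\{p\,g(p)\}+\beta\,\mathbb E\{g(p)(p-e)\}.
$$
The entry $e$ has weight zero in $p$, so the last term is nonnegative by Lemma 4.3. This proves (9).

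*Step 2.* At $t=0$ we have $j+l=m$. Lemma 4.1 gives
$$
G=\frac jm\Big\{1-\frac{\Delta_+}{x}J_{j-1,l}(y/x)\Big\},
$$
with $G=0$ if $j=0$. The braces are symmetric in the test points, so inside the expectation $j/m$ may be replaced by $e_{n+1}$.

On $\{e_{n+1}=1\}$ we have $x=(1-\beta)p$, $y=\beta(1-p)$ and $\Delta=p-\alpha$. Moreover, $(j-1,l)$ equals the pair $(j',l')$ of counts among the last $m-1$ indicators. With $g(p)=(1-\alpha/p)_+$ and $g(0)=0$,
$$
\mathbb EG=\mathbb E\Big[e_{n+1}\Big\{1-\frac{g(p)J_{j',l'}(v(p))}{1-\beta}\Big\}\Big].
$$
Given the last $m-1$ indicators, the first $n+1$ are exchangeable and the braces are nonincreasing in $p$. The entry $e_{n+1}$ has the largest weight. By Lemma 4.3, replacing the leading factor $e_{n+1}$ by $p$ can only increase the expectation. Then (9) gives
$$
\mathbb EG\le\mathbb E\{p-p\,g(p)\}=\mathbb E\min(p,\alpha)\le\alpha.\qquad∎
$$

**Proof of Theorem 2.** Let $N=n+m$. Condition on the multiset of the pairs $(S_i,e_i)$, and list its elements, called items, in a fixed order of decreasing score. By exchangeability, we may suppose that the items are assigned to the indices $1,\dots,N$ by a uniformly random bijection.

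A subscript $k$ denotes a quantity computed from the first $k$ items. Let $\mathcal F_k$ be generated by the vector $(e_1,\dots,e_N)$ and the indices assigned to items $k+1,\dots,N$. These $\sigma$-fields increase as $k$ decreases, and $(x_k,y_k,j_k,l_k)$ is $\mathcal F_k$-measurable.

Suppose item $k$ is an error. Given $\mathcal F_k$, its index $i$ is uniform on the unused indices with $e_i=1$. Deleting the item lowers $x$ by $(1-\beta)w_i$ if $i\le n$, and lowers $j$ by one otherwise. Lemma 4.2(i), with $c_0=(1-\beta)w_0$, gives $\mathbb E(\Psi_{k-1}\mid\mathcal F_k)\ge\Psi_k$. If item $k$ is correct, Lemma 4.2(ii) gives the same inequality. So $\Psi_k$ is a bounded backward submartingale. By Lemma 4.1,
$$
G_k=\mathrm{FSP}_k\le1-\Psi_k\ \text{ if }\Delta_k\le0,\qquad G_k=1-\Psi_k\ \text{ if }\Delta_k>0.\tag{10}
$$
By Lemma 4.4, it suffices to show that $\mathbb E(\mathrm{FSP}\mid\mathcal F_N)\le G_N$.

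Call $k$ a cut if $k\in\{0,N\}$ or if items $k$ and $k+1$ have different scores. Consider variant (a), which includes Algorithm 1. It selects the test points among the first $\hat k$ items, where $\hat k$ is the largest cut with $\tilde Q\le\alpha$, or $0$ if there is none. This is a backward stopping time.

If $\Delta_N\le0$, then $\hat k=N$ and $\mathrm{FSP}=G_N$. Suppose $\Delta_N>0$. Either $\hat k=0$ or $\Delta_{\hat k}\le0$, and in both cases $\mathrm{FSP}\le1-\Psi_{\hat k}$. Optional stopping gives $\mathbb E(\mathrm{FSP}\mid\mathcal F_N)\le1-\Psi_N=G_N$.

For variant (b), let $\Phi_k$ be the FSP obtained when only the test scores among the first $k$ items may serve as thresholds. We prove $\mathbb E(\Phi_k\mid\mathcal F_k)\le G_k$ by induction over the cuts. Both sides vanish at $k=0$. Let $k'<k$ be consecutive cuts.

- If $\Delta_k>0$, then $\Phi_k=\Phi_{k'}$. Hence $\mathbb E(\Phi_k\mid\mathcal F_k)\le\mathbb E(1-\Psi_{k'}\mid\mathcal F_k)\le1-\Psi_k=G_k$.
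- If $\Delta_k\le0$ and one of the items $k'+1,\dots,k$ is a test point, then $\Phi_k=\mathrm{FSP}_k=G_k$.
- If $\Delta_k\le0$ and none of them is a test point, then $\Phi_k=\Phi_{k'}$. Hence $\mathbb E(\Phi_k\mid\mathcal F_{k'})\le G_{k'}\le\mathrm{FSP}_{k'}=\mathrm{FSP}_k=G_k$.

The last two events are $\mathcal F_{k'}$-measurable, so together they give the claim on $\{\Delta_k\le0\}$. Taking $k=N$ finishes the proof. ∎

**Proof of Corollary 4.1.** The first claim is a special case of Theorem 2.

For $K\le1$, the denominator of (3) arises from the denominator of Zhao and Su by adding $1-K$ to the top and bottom of a fraction that is at most one. This does not decrease the fraction, and both fractions equal one at $t=0$. Variant (a) applies.

For the last claim, condition on the protected attributes. The observations in one group are then exchangeable. Let $S_i$ be the score of the given class $c$, and let $e_i=\mathbb I(Y_i\ne c)$. The stable R-value is the minimum of (3), with $K=1$, over the group's test scores not exceeding $S_i$. Variant (b) applies. If the group has no calibration point or no test point, nothing is selected. ∎

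**Proof of Corollary 4.2.** For $s\le1$, the power mean is at most the arithmetic mean, and both equal one at $t=0$. Variant (a) applies.

Let $s>1$. Take i.i.d. data with $\mathbb P(e_i=1\mid u_i=u)=\alpha+\delta(2u-1/2)$ for a small $\delta>0$. Then $\rho(u)=\alpha+\delta(u-1/2)$ satisfies Assumption 1. Put $\phi(c)=(1-\theta+\theta c^s)^{1/s}$, so that $\phi''(1)=\theta(1-\theta)(s-1)>0$. For $s=\infty$, put $\phi(c)=\max(1,c)$. By Theorem 1(i), the oracle rule (4) has $\mathrm{FSR}>\alpha$ for some $m$.

Fix this $m$ and let $n\to\infty$. Let $u_{(1)}<\dots<u_{(m)}$ be the ordered test values. The data-driven rule accepts a threshold when $(w_0+V)/r-\alpha\phi(r'/r)\le0$. By the Glivenko–Cantelli theorem, this expression converges almost surely to $\rho(u)-\alpha\phi(C(u))$, uniformly on $[u_{(1)},1]$.

The limit is increasing on each interval on which the test count is constant, and is almost surely nonzero at each $u_{(k)}$. The two procedures therefore select the same test points for all large $n$. By dominated convergence, the data-driven FSR exceeds $\alpha$ for large $n$. ∎

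**Proof of Theorem 3.** For the bound we may assume $\kappa<1$. By continuity of (7), we may also assume that all $\lambda_i<1$.

The selection depends on the scores only through their weak ordering. Rounding the scores down to a dyadic grid preserves Assumption 3, and leaves the ordering of any given sample unchanged once the grid is fine enough. By dominated convergence, we may assume that the scores take finitely many values.

*Step 1: three backward processes.* List the possible pairs $(s,e)$, called atoms, by decreasing $s$. Let $\mathcal A_k$ consist of the first $k$ atoms. Let $a_k$ and $b_k$ be the $P$-probabilities of its error atoms and its correct atoms, and let $b_{ik}\le h_ib_k$ be the $P_i$-probability of its correct atoms.

Put $a=P(e=1)$, which we may assume positive. A selection from $\mathcal A_k$ contains no error if $a_k=0$. We therefore consider only $k\ge k_0$, where $k_0$ is the first index with $a_k>0$.

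By Assumption 3, we can mark calibration errors at random, independently over $i$, so that point $i$ is marked and equal to an error atom $z$ with probability $\lambda_iP(z)$. Let $\xi_i$ indicate a mark, and let $I_{ik}$ indicate that point $i$ lies in $\mathcal A_k$. With $0/0=0$, define
$$
A_k=\frac{a_k}{(1-\beta)(w_0+\sum_{i=1}^nw_i\xi_iI_{ik})},\quad
B_k=\beta\sum_{i=1}^n\frac{w_ih_i(1-e_i)I_{ik}}{b_{ik}},\quad
C_k=\frac{\sum_{i>n}I_{ik}}{m(a_k+b_k)}.
$$

Let $\mathcal G_k$ record $(e_i,\xi_i)$ for all calibration points, the atoms of the unmarked calibration errors, and the indices and atoms of all points outside $\mathcal A_k$. Given $\mathcal G_k$, the remaining points are independent. Marked points have law $P(\cdot\mid\mathcal A_k,e=1)$, correct calibration points have law $P_i(\cdot\mid\mathcal A_k,e=0)$, and test points have law $P(\cdot\mid\mathcal A_k)$. Hence $B_k$ is a backward supermartingale and $C_k$ is a backward martingale.

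The process $A_k$ is also a backward supermartingale. Indeed, the marked points in $\mathcal A_k$ stay in $\mathcal A_{k-1}$ according to i.i.d. Bernoulli variables $\chi_i$ with mean $a_{k-1}/a_k$. Add an independent copy $\chi_0$, and let $p$ be the average of all these variables with weights $\omega_i$ proportional to $w_i$. Lemma 4.3 gives
$$
\frac{\mathbb E(A_{k-1}\mid\mathcal G_k)}{A_k}=\mathbb E\frac{\chi_0}{p\vee\omega_0}\le\mathbb E\frac{p}{p\vee\omega_0}\le1.
$$

*Step 2: a separately concave majorant.* Define
$$
f(A,B,C)=1-\frac{(1-\alpha\theta AC)_+}{1+AB}=\min\Big\{1,\frac{B+\alpha\theta C}{1/A+B}\Big\}.
$$
In each variable separately, $1-f$ is a product of nonnegative, nonincreasing convex functions. So $f$ is nondecreasing and concave in each variable.

Deleting an error atom leaves $B$ unchanged, and deleting a correct atom leaves $A$ unchanged. The change in $C$ is conditionally independent of the change in $A$ or $B$. Two applications of Jensen's inequality show that $f_k=f(A_k,B_k,C_k)$ is a backward supermartingale.

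Let $\mathcal A_{\hat k}$ be the region selected by the algorithm, so that $\hat k$ is a backward stopping time. If $\hat k=k\ge k_0$, then $\Delta\le0$ implies
$$
a_k/A_k\le b_kB_k+\alpha\theta(a_k+b_k)C_k,
$$
and hence $a_k/(a_k+b_k)\le f_k$. Given $\mathcal G_k$, the expected FSP of $\mathcal A_k$ is at most $a_k/(a_k+b_k)$. Optional stopping at $\hat k\vee k_0$ gives $\mathrm{FSR}\le\mathbb Ef(A,B,1)$, where $A$ and $B$ are the values for the full list of atoms.

*Step 3: the starting value.* The $\xi_i$ are independent Bernoulli variables with means $q_i=\lambda_ia<1$. Put $d_i=(1-\beta)w_i/a$ for $0\le i\le n$. Then
$$
\frac1A=d_0+\sum_{i=1}^nd_i\xi_i,\qquad \mathbb E(B\mid\xi)\le\bar B:=\beta\sum_{i=1}^nw_ih_i\frac{1-\xi_i}{1-q_i}.
$$
Let $W=1/A+\bar B$. Jensen's inequality in $B$ gives $\mathrm{FSR}\le\mathbb E\{(\bar B+\alpha\theta)/W\}$.

For $0\le i\le n$, set
$$
\mu_i=w_i\{(1-\kappa)\beta h_i+\kappa(1-\beta)(1/a-\lambda_i)\}.
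$$
The definitions of $w_0$, $h_0$ and $\lambda_0$ give $0\le\mu_i\le\mu_0$. Substituting $\alpha\theta=\kappa(1-\beta)L-(1-\kappa)\beta H$, we find
$$
\bar B+\alpha\theta-\kappa W=-\mu_0+\sum_{i=1}^n\mu_i\frac{q_i-\xi_i}{1-q_i}.\tag{11}
$$

Let $W^{(i)}$ be $W$ with $\xi_i$ set to zero. On $\{\xi_i=1\}$ we have $W^{(i)}\ge W-d_i>0$. By independence,
$$
\mathbb E\frac{q_i-\xi_i}{(1-q_i)W}=\mathbb E\Big\{\xi_i\Big(\frac1{W^{(i)}}-\frac1W\Big)\Big\}\le\mathbb E\frac{\xi_id_i}{W(W-d_i)},
$$
where the last integrand is read as zero when $\xi_i=0$. Since $d_i\le d_0$, we have $W-d_i\ge\sum_{k=1}^nd_k\xi_k$. Hence $\sum_i\xi_id_i/(W-d_i)\le1$. Dividing (11) by $W$ and taking expectations,
$$
\mathrm{FSR}-\kappa\le-\mu_0\,\mathbb E(1/W)+\mu_0\,\mathbb E(1/W)=0.
$$

*Step 4: sharpness.* Let $L,H,\kappa$ now denote their limits, and fix $0<\rho<\min(1,\kappa)$. Choose $\eta>0$ so small that $1-\sqrt\eta>\alpha$ and $h_0\sqrt\eta\le1$ along the sequence. Use two score values, with the following probabilities.

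| | high score, wrong | high score, correct | low score, wrong | low score, correct |
|---|---|---|---|---|
| $P$ | $\eta\rho$ | $\eta(1-\rho)$ | $1-\sqrt\eta$ | $\sqrt\eta-\eta$ |
| $P_i$ | $\lambda_i\eta\rho$ | $h_i\eta(1-\rho)$ | the remainder | $0$ |

The remainder is at least $1-h_0\eta\ge1-\sqrt\eta$, so Assumption 3 holds. Each weighted calibration sum has variance at most $w_0\to0$. With probability tending to one, the low threshold is therefore rejected. At the high threshold, $\Delta$ converges in probability to
$$
\eta\{(1-\beta)L\rho-\beta H(1-\rho)-\alpha\theta\},
$$
which is negative because $\rho<\kappa$. So, with probability tending to one, exactly the high-score test points are selected, and $\mathrm{FSR}\to\rho$. Letting $\rho$ increase to $\min(1,\kappa)$ finishes the proof. ∎
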